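# Communication-Aware Scheduling with Task Duplication for Dispersed Computing: The Efficiently Achievable Fraction of Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server in a dispersed computing network can obtain the output of a task by receiving it or by recomputing it. We study how much of the resulting capacity region can be supported efficiently when jobs are arbitrary directed acyclic graphs (DAGs). A scheduler is given all rates, spends polynomial time per event, and must keep the average backlog polynomial. For $K$ task types, $J$ servers and bandwidths within a factor $B$ of each other, we give a scheduler that loses a factor of at most $\min\{K,J2^J,J^2B\}$ in throughput, apart from an arbitrarily small slack. With two servers, it loses only the slack.

We then prove that the factor $K$ is essentially optimal. For every $\varepsilon>0$, approximating the capacity within $K^{1-\varepsilon}$ is NP-hard, and unless NP = RP no such scheduler guarantees this factor. This holds with one job type and at most $\log^2K$ servers, whose bandwidths span a quasi-polynomial range. For fixed $J\ge4$, the same conclusions hold for every factor below $2^{J-2}-1$. The main tool is a theorem of independent interest: the minimum weight of an input accepted by a monotone circuit with $N$ nodes is NP-hard to approximate within $N^{1-\varepsilon}$.

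## I. Introduction

Dispersed computing places the tasks of a job on servers that differ widely in processing speed and bandwidth. Yang, Pedarsani and Avestimehr [1] modeled both kinds of heterogeneity. They found the capacity region and a throughput-optimal policy for chains of tasks, and extended these results to DAGs on networks that broadcast every output. They left open the design of low-complexity policies for DAGs, and proposed combining scheduling with coded computing, which spends redundant computation to save communication [2].

The simplest form of redundancy is *task duplication*: a server that needs an output recomputes it. Duplication requires no algebraic structure in the tasks, and it can increase the capacity by an unbounded factor even for a job with three tasks. However, recomputing a task requires its inputs, and each input poses the same choice again. This leads to two questions.

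- How much of the capacity available with duplication can an efficient scheduler support?
- Which features of the system limit this fraction?

We answer the first question up to lower-order factors, in terms of the number $K$ of task types and, separately, a fixed number $J$ of servers. Our schedulers assign prices to resources, find cheap execution plans, and serve the plans through virtual queues.

For the converse, we show that the choice between receiving and recomputing acts as an OR gate, while the need to gather all inputs on one server acts as an AND gate. A DAG can therefore simulate a monotone circuit, and its capacity is governed by the lightest input that the circuit accepts. The known NP-hardness factors for that problem are too weak for a tight answer, so we prove one with the optimal exponent.

The main contributions are as follows.

- We give an efficient scheduler that, knowing the rates, loses a factor of at most $\min\{K,J2^J,J^2B\}$, where $B$ is the ratio of the largest bandwidth to the smallest. For $J=2$, it supports the whole interior of the capacity region.
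- Unless NP = RP, the factor $K$ cannot be improved to $K^{1-\varepsilon}$, even for $J\le\log^2K$. The hard instances have $B=K^{O(\log^2K)}$.
- Under the same assumption, the best factor for fixed $J\ge4$ lies between $2^{J-2}-1$ and $J2^J$. Some loss is unavoidable already for $J=3$.
- We prove that minimum monotone circuit satisfiability is NP-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the size of the circuit. The proof does not use the PCP theorem.

**Related Work:** Duplication is classical in makespan scheduling with communication delays [3], [4]. It has been used heuristically to raise throughput in dispersed computing [5], and hardness results for scheduling a single DAG with replication appear in [6].

The closest work on throughput is by Vyavahare *et al.* [7], who allow recomputation in an undirected network where computation is free. They express the maximum rate as a packing program, relate it to minimum-cost embedding, solve the two-node case, and prove MAX SNP-hardness for three nodes. Our capacity characterization and two-server result follow their pattern. Li *et al.* [8] give a throughput-optimal policy for DAGs whose tasks are executed once. It needs an exact minimum-cost placement, which they compute in polynomial time for bounded treewidth.

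The minimum monotone satisfying assignment problem was introduced in [9], [10]. The NP-hardness factors that we know of are $N^{o(1)}$ and come from low-error PCPs [11], [12]. Polynomial factors were known under a planted dense subgraph conjecture [13], and nearly linear gaps were known for linear programming hierarchies [14]. Umans [15] used dispersers to obtain a polynomial factor for a variant in which the circuit need not consist of monotone gates.

Our circuit uses Umans's idea of encoding a witness by its neighborhood in an expanding graph. Taking a conjunction over hash functions follows Marx's parameterized hardness result [16]. Recursive decoding is familiar from group testing [17], and amplification by composition appears in [10]. Our contribution is a polynomial-size decoder that uses only monotone gates.

**Notation.** We write $[l]=\{1,\dots,l\}$, with $[0]=\emptyset$, and $S(j,l)=\{j\}\cup[l]$. The sum of the entries of a nonnegative vector $y$ is $|y|$. The symbol $\log$ denotes the binary logarithm.

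## II. System Model

### A. Computation Model

There are $M$ job types, each specified by a DAG. The DAGs are disjoint and have $K$ tasks in total. The output of task $k$ has size $c_k$.

A server *holds* an output of a job once it has computed or received it. It can compute task $k$ if it holds the outputs of all parents of $k$ for that job. In particular, any server can compute a root. Unlike in [1], several servers may compute the same task. A job departs once each of its tasks has been computed at least once.

### B. Network Model

Time is slotted. In each slot, a type-$m$ job arrives with probability $\lambda_m$. Each of the $J$ servers has a processor and an outgoing link, giving $2J$ *resources*. There are two kinds of *operations*.

1. Computing task $k$ on server $j$ uses the processor of $j$ and has mean duration $1/\mu_{(k,j)}$.
2. Sending the output of $k$ from a server $j$ that holds it to another server uses the link of $j$ and has mean duration $c_k/b_j$.

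An operation is *enabled* if its inputs are present and its target does not yet hold its result. In each slot, each resource attempts at most one enabled operation. An attempt with mean duration $t$ succeeds with probability $1/t$. Arrivals and successes are independent. All parameters are rational, and all mean durations are finite and exceed one. We set $B=\max_jb_j/\min_jb_j$.

### C. Problem Formulation

Let $Q^n$ be the number of jobs present after $n$ slots, with $Q^0=0$.

**Definition 1.** The network is *rate stable* if $Q^n/n\to0$ almost surely. The *capacity region* $\Lambda$ is the closure of the set of arrival vectors for which some policy makes the network rate stable. For one job type, we write $\Lambda=[0,\lambda^*]$.

The model allows arbitrarily short slots, so we measure computation per *event*. An event is a slot in which a job arrives or an operation succeeds.

**Definition 2.** A *scheduler* is a possibly randomized algorithm that is given the instance, including $\vec\lambda$, and a slack $\eta\in(0,1)$. It observes the sequence of events. After each event, it gives every resource a probability distribution over enabled operations and idling. These distributions are sampled independently in each slot until the next event. The scheduler is *efficient* if it handles the first $t$ events in time polynomial in $t$, $1/\eta$ and the input length.

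**Definition 3.** A scheduler has *ratio* $\alpha$ if, whenever $\vec\lambda\in\frac{1-\eta}{\alpha}\Lambda$, the quantity
$$\sup_{T\ge1}\ \frac1T\sum_{n<T}E[Q^n]$$
is bounded by a fixed polynomial in $1/\eta$ and the input length.

The supremum prevents a scheduler from spreading an exhaustive search over an exponentially long transient.

**Problem.** What is the smallest ratio of an efficient scheduler?

## III. Capacity Region Characterization

A *plan* for type $m$ is a sequence of operations, each enabled after the preceding ones, that computes every task of the job. Operations after the job's departure can be dropped. A plan has at most $KJ$ operations, so the set $\Pi_m$ of plans is finite.

For a plan $\pi$, let $w_r(\pi)$ be the sum of the mean durations of its operations on resource $r$.

**Static Planning Problem (SPP):** Find $f_\pi\ge0$ such that
$$\sum_{\pi\in\Pi_m}f_\pi=\lambda_m\quad\forall m,\qquad\qquad\sum_\pi f_\pi w_r(\pi)\le1\quad\forall r.\tag{1}$$

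**Proposition 1.** *The region $\Lambda$ consists of the vectors $\vec\lambda\in[0,1]^M$ for which SPP is feasible.*

*Proof.* Whenever an operation succeeds, credit its resource with its mean duration. The credit of a resource in one slot is bounded and has conditional mean at most one. By the martingale strong law, its credit after $n$ slots is almost surely at most $n+o(n)$.

The successful operations of a departed job contain a plan. Fix one such plan for each job, and let $N_\pi(n)$ count the departures with plan $\pi$. Then $\sum_\pi N_\pi(n)w_r(\pi)\le n+o(n)$. Rate stability gives $\sum_{\pi\in\Pi_m}N_\pi(n)/n\to\lambda_m$, so any limit point of $(N_\pi(n)/n)_\pi$ satisfies (1). The feasible vectors form a closed set, which therefore contains $\Lambda$.

Conversely, if (1) is feasible, Lemma 1 below stabilizes $(1-\eta)\vec\lambda$ for every $\eta\in(0,1)$. ∎

**Example.** Consider two servers and a root with two children. The root has rate $1/2$ on both servers. Child $j$ has rate $1/2$ on server $j$ and rate $\delta$ on the other server. Every transmission has rate $\delta$. Without duplication, each plan contains an operation of mean duration $1/\delta$, so the capacity is at most $4\delta$. Computing the root on both servers gives capacity at least $1/4$.

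## IV. Queueing Network Model

### A. Queueing Network

Given rates $f_\pi$, we assign an arriving type-$m$ job to plan $\pi$ with probability $f_\pi/\lambda_m$. For a plan with $D$ operations, we maintain $D$ virtual queues in tandem. Queue $d$ holds the jobs whose next operation is the $d$th.

**Lemma 1.** *Suppose that $f$ is supported on $L$ plans and satisfies (1) with the bound $1$ replaced by $1-\eta/2$. Then fixed time shares make the network rate stable, with $\frac1T\sum_{n<T}E[Q^n]\le3LK^2J^2/\eta$ for all $T$.*

*Proof.* For a plan $\pi$ with $D$ operations, put $\sigma_d=f_\pi\left(1+\frac{\eta d}{2D}\right)$ for $0\le d\le D$. Give queue $d$ a share of its resource equal to $\sigma_d$ times the mean duration of its operation. The shares of each resource sum to at most $(1+\eta/2)(1-\eta/2)\le1$.

Queue $d$ gains a job with probability at most $\sigma_{d-1}$. When nonempty, it loses one with probability $\sigma_d$. If its length is $X$, the drift of $X^2$ is therefore at most $-f_\pi\eta X/D+3f_\pi$. Summing over time bounds the average of $E[X]$ by $3D/\eta$. Summing over queues gives the stated bound.

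Each queue has bounded increments and negative drift when nonempty. The martingale strong law then gives rate stability. ∎

### B. Planning with Prices

Given prices $y\in\mathbb R_+^{2J}$, the *price of a plan* is $y\cdot w(\pi)$. An *$\alpha$-oracle* is a polynomial-time algorithm that, given $y$, returns plans $\pi_m\in\Pi_m$ such that
$$\sum_m\lambda_m\,y\cdot w(\pi_m)\le\alpha|y|\qquad\text{for all }\vec\lambda\in\Lambda.\tag{2}$$
By (1), it suffices to find for each type a plan whose price is within a factor $\alpha$ of the minimum.

**Lemma 2.** *An $\alpha$-oracle yields an efficient scheduler with ratio $\alpha$.*

*Proof.* We use multiplicative weights as in [18]. Let $\vec\lambda\in\frac{1-\eta}\alpha\Lambda$ and $\gamma=\eta/4$, and start with all prices equal to one.

In each round, call the oracle and let $\ell=\sum_m\lambda_mw(\pi_m)$, so that $y\cdot\ell\le(1-\eta)|y|$. Give the round the weight $t=1/\max\{1,\max_r\ell_r\}$, and multiply each $y_r$ by $1+\gamma t\ell_r$. Stop when the total weight $W$ reaches $J/\gamma^2$.

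Let $s_r$ be the sum of $t\ell_r$ over all rounds. Since $t\ell_r\le1$,
$$(1+\gamma)^{s_r}\le y_r\le|y|\le2J\,e^{\gamma(1-\eta)W}.$$
Using $\ln(2J)\le\gamma^2W$ and $\ln(1+\gamma)\ge\gamma-\gamma^2/2$, we obtain
$$\frac{s_r}{W}\le\frac{1-\eta+\gamma}{1-\gamma/2}\le1-\frac\eta2 .$$
Every round increases $W$ or some $s_r$ by one, so there are $O(J^2/\eta^2)$ rounds. Mix their plans in the proportions $t/W$ and apply Lemma 1. ∎

## V. Efficient Scheduling Policy

**Theorem 1.** *For arbitrary DAGs, there is an efficient scheduler with ratio $\min\{K,\,J2^J,\,J^2B\}$. For $J=2$, there is one with ratio $1$.*

*Proof.* By Lemma 2, it is enough to construct oracles. Three of them are provided by the following lemma, which is proved in Appendix A.

**Lemma 3.** *There are a $J2^J$-oracle and a $J^2B$-oracle. For $J=2$, there is a $1$-oracle.*

It remains to construct a $K$-oracle. Fix a job type and the prices. Let $a_{kj}$ be the price of computing $k$ on $j$, and let $e_{kj}$ be the price of sending its output once from $j$. Scale these numbers to integers, and let OPT be the minimum price of a plan.

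Given an integer budget $\tau$, we choose a *home* $h(k)$ for each task, in topological order. For a set $R$ of tasks, let $\partial R$ be the set of their parents outside $R$. Compute
$$F(k,j)=\min_R\Big\{\sum_{p\in R}a_{pj}+\sum_{p\in\partial R}e_{p,h(p)}\Big\},\tag{3}$$
where $R$ consists of $k$ and some of its ancestors. Let $H_k=\{j:F(k,j)\le\tau\}$. If $H_k$ is empty, the budget *fails*. Otherwise, choose $h(k)\in H_k$ to minimize $e_{kj}$.

To evaluate (3), use binary variables $\xi_p\le\xi'_p$, meaning that $p$ is computed and held, respectively. Require $\xi_k=1$, and $\xi_{p'}\le\xi'_p$ for every edge $(p,p')$. The objective is linear in these variables. This is a minimum closure problem, which reduces to a minimum cut [19].

*Every budget $\tau\ge\mathrm{OPT}$ succeeds.* Let $A_k$ be the set of servers that compute $k$ in an optimal plan. We show by induction that $A_k\subseteq H_k$. For $j\in A_k$, let $R$ consist of $k$ and those of its ancestors that this plan computes on $j$. The plan must send the output of each $p\in\partial R$. Its first sender belongs to $A_p\subseteq H_p$, and so pays at least $e_{p,h(p)}$. Hence $F(k,j)\le\mathrm{OPT}$.

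Binary search now finds a successful budget $\tau$ for which $\tau-1$ fails, and therefore $\tau\le\mathrm{OPT}$.

Finally, take the tasks in topological order. For each $k$, let $R$ attain $F(k,h(k))$. Send the outputs of $\partial R$ from their homes to $h(k)$, and compute $R$ there. Skip any operation whose result is already present. This is a plan of price at most $K\tau\le K\cdot\mathrm{OPT}$. ∎

**Remark 1.** Giving each task its own set of recomputed ancestors is in the spirit of [3]. The $K$-oracle makes no attempt to share work among these sets. The next section shows that, in the worst case, no efficient method of sharing improves the exponent.

## VI. Complexity of Approaching the Capacity Region

To approximate $\lambda^*$ within $\alpha$ means to output a number in $[\lambda^*/\alpha,\lambda^*]$.

**Theorem 2.** *Consider instances with one job type. In each case below, it is NP-hard to approximate $\lambda^*$ within $\alpha$, and no efficient scheduler has ratio $\alpha$ unless* NP = RP.

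1. *$J\le\log^2K$ and $\alpha=K^{1-\varepsilon}$, for any fixed $\varepsilon\in(0,1)$.*
2. *$J\ge4$ is fixed and $\alpha$ is a constant with $1\le\alpha<2^{J-2}-1$.*
3. *$J=3$ and $\alpha$ is a constant with $1\le\alpha<1.36$.*

We first prove a theorem about circuits, then turn circuits into jobs, and finally pass from jobs to schedulers.

### A. Monotone Circuits

A *monotone circuit* has input nodes, AND and OR gates of fan-in two, and one output. It has no negations or constants. Its *OR-depth* is the largest number of OR gates on a path. We identify an assignment with its set $Z$ of true inputs, and write $\operatorname{opt}(C)\ge1$ for the smallest size of a set accepted by $C$.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Given a monotone circuit $C$ with $N$ nodes, it is NP-hard to distinguish*
$$\operatorname{opt}(C)\le N^\varepsilon\qquad\text{from}\qquad\operatorname{opt}(C)\ge N^{1-\varepsilon}.$$
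*This holds even if the OR-depth is at most $\log^2I-2$, where $I$ is the number of inputs.*

We encode assignments of a formula by sets of inputs, so that a small set contains few encodings. The circuit recovers these assignments in a hash table and tests them. A collision may cause a false acceptance, but never a false rejection. We can therefore demand acceptance under every hash function, and a single function without collisions makes the test sound.

The encoding comes from the following result.

**Fact** (Guruswami, Umans and Vadhan [20, Theorem 3.3]). *Let $E$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $h,r$ be positive integers. For $x\in\mathbb F_q[Y]$ of degree less than $n$, define*
$$g_t(x)=\big((x^{h^i}\bmod E)(t)\big)_{i=0}^{r-1}\in\mathbb F_q^r,\qquad\Gamma(x)=\{(t,g_t(x)):t\in\mathbb F_q\}.$$
*Every set $X$ of at most $h^r$ such polynomials satisfies*
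$$\Big|\bigcup_{x\in X}\Gamma(x)\Big|\ge\big(q-(n-1)(h-1)r\big)|X|.$$

*Proof of Theorem 3.* Let $\psi$ be a nonempty 3-CNF formula without repeated clauses. We may assume that its number $n\ge2$ of variables is a power of two.

**Step 1: Encoding.** Fix an integer $r\ge9/\varepsilon$. Let $\nu$ be the power of two in $[2nr,4nr)$, and put
$$h=\nu^r,\qquad q=h\nu,\qquad L=h^r.$$
In characteristic two, the polynomial $E$ can be found in deterministic polynomial time [21]. Identify $x\in\mathbb F_2^n$ with $\sum_ix_iY^{i-1}$. Since $h$ is a power of two, each map $g_t$ is additive.

The circuit has an input $z_{t,a}$ for each $(t,a)\in\mathbb F_q\times\mathbb F_q^r$. For a set $Z$ of inputs, let
$$G(Z)=\{x\in\mathbb F_2^n:\Gamma(x)\subseteq Z\}.$$
By the Fact, the encodings of any $L$ vectors cover at least $Lq/2=q^r\nu/2\ge q^r$ inputs. Thus $|Z|<q^r$ implies $|G(Z)|<L$.

Let $\mathbb F$ be the field with $q^{2r}\ge nL^2$ elements. For $s\in\mathbb F$, we use $x(s)$ as a hash value of $x$. Two distinct vectors collide for fewer than $n$ values of $s$. Consequently,
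$$|Z|<q^r\ \Longrightarrow\ x\mapsto x(s)\text{ is injective on }G(Z)\text{ for some }s\in\mathbb F.\tag{4}$$

**Step 2: The decoder.** Let $\Phi$ consist of the $q$ maps $g_t$ and the $n$ coordinate maps $\chi_i(x)=x_i$. All of them are additive. Halve $[n]$ recursively to obtain a binary tree of intervals. For an interval $v$, let $x_v$ agree with $x$ on $v$ and vanish elsewhere. Let $G_v$ be the set of vectors $x$ supported on $v$ such that $\Gamma(x_u)\subseteq Z$ for every interval $u\subseteq v$ of the tree. In particular, $G_v\subseteq G(Z)$.

Fix $s\in\mathbb F$. For $\beta\in\mathbb F$, $\varphi\in\Phi$ and $a$ in the codomain of $\varphi$, we build a gate $T_v(\beta,\varphi,a)$. Its intended meaning is that
$$\text{some }x\in G_v\text{ has }x(s)=\beta\text{ and }\varphi(x)=a.\tag{5}$$

If $v$ is a singleton, two vectors are supported on $v$. The gate is the disjunction of $\bigwedge_tz_{t,g_t(x)}$ over those with $x(s)=\beta$ and $\varphi(x)=a$. We implement an empty disjunction as the conjunction of all inputs, which is false whenever $|Z|<q^r$.

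If $v$ has halves $v_0$ and $v_1$, define
$$
\begin{aligned}
P_v(\beta_0,\beta_1,\varphi,a)&=\bigvee_{a_0+a_1=a}\big[T_{v_0}(\beta_0,\varphi,a_0)\wedge T_{v_1}(\beta_1,\varphi,a_1)\big],\\
V_v(\beta_0,\beta_1)&=\bigwedge_{t\in\mathbb F_q}\ \bigvee_{a\in\mathbb F_q^r}\big[P_v(\beta_0,\beta_1,g_t,a)\wedge z_{t,a}\big],\\
T_v(\beta,\varphi,a)&=\bigvee_{\beta_0+\beta_1=\beta}\big[V_v(\beta_0,\beta_1)\wedge P_v(\beta_0,\beta_1,\varphi,a)\big].
\end{aligned}
$$
Write each literal of $\psi$ in the form "$x_i=a$". Using separate gates for each $s$, put
$$C_s=\bigvee_{\beta\in\mathbb F}\ \bigwedge_{\kappa\in\psi}\ \bigvee_{(x_i=a)\in\kappa}T_{[n]}(\beta,\chi_i,a),\qquad C^{(1)}=\bigwedge_{s\in\mathbb F}C_s,$$
where $\kappa$ ranges over the clauses.

**Step 3: Completeness.** For every $s$ and $Z$, statement (5) implies that its gate is true. This holds at singletons by construction. At other intervals, it follows by induction and additivity, using $\beta_i=x_{v_i}(s)$.

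Suppose that $x$ satisfies $\psi$, and let $Z=\bigcup_v\Gamma(x_v)$. Then $x\in G_{[n]}$, so every $C_s$ accepts through the term $\beta=x(s)$. Hence $\operatorname{opt}(C^{(1)})\le2nq\le q^2$.

**Step 4: Soundness.** Let $|Z|<q^r$, and choose $s$ as in (4). We show by induction that if a gate $T_v(\beta,\varphi,a)$ is true, then (5) holds. Singletons are immediate.

At any other interval, take a true term $(\beta_0,\beta_1)$ of the gate. Since $P_v(\beta_0,\beta_1,\varphi,a)$ is true, the induction hypothesis gives vectors $x^0\in G_{v_0}$ and $x^1\in G_{v_1}$ with hash values $\beta_0$ and $\beta_1$. By injectivity, these vectors are unique. Put $x=x^0+x^1$. Uniqueness and additivity show that, for all $\varphi'$ and $a'$,
$$P_v(\beta_0,\beta_1,\varphi',a')\text{ is true}\ \Longrightarrow\ \varphi'(x)=a'.$$
In particular, $\varphi(x)=a$. Since $V_v(\beta_0,\beta_1)$ is true, we also have $(t,g_t(x))\in Z$ for every $t$. Thus $x\in G_v$ and $x(s)=\beta$, which proves (5).

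If $C_s$ accepts through a term $\beta$, then every clause is satisfied by a vector of $G_{[n]}$ with hash value $\beta$. There is only one such vector, so it satisfies $\psi$. Therefore, if $\psi$ is unsatisfiable, $\operatorname{opt}(C^{(1)})\ge q^r$.

**Step 5: Size and amplification.** Replace wide gates by balanced binary trees. The gates $P_v$ dominate the size and use at most $4nq^{8r+1}$ nodes, so $C^{(1)}$ has at most $q^{9r}$ nodes. Each level of intervals adds at most $4r\log q$ to the OR-depth. Including the singletons and $C_s$, the OR-depth is at most $7r\log q\log n$.

Obtain $C^{(i+1)}$ by replacing each input of $C^{(1)}$ with a copy of $C^{(i)}$ on fresh inputs, and let $C=C^{(r)}$. The copies have disjoint inputs, so $\operatorname{opt}(C)=\operatorname{opt}(C^{(1)})^r$. The circuit $C$ has $I=q^{r(r+1)}$ inputs and consists of at most $2q^{(r+1)(r-1)}$ copies of $C^{(1)}$. Hence
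$$q^{r^2}\le N\le q^{r^2+9r}.$$
If $\psi$ is satisfiable, then $\operatorname{opt}(C)\le q^{2r}\le N^\varepsilon$. Otherwise, $\operatorname{opt}(C)\ge q^{r^2}\ge N^{1-\varepsilon}$.

Since $\log n\le(\log q)/(r+1)$, the OR-depth of $C$ is at most
$$7r^2\log q\log n\le\frac{7\log^2I}{(r+1)^3}\le\log^2I-2.$$
For fixed $r$, the construction takes time polynomial in $n$. ∎

### B. From Circuits to Jobs

**Lemma 4.** *Fix a rational $\delta\in(0,1/20]$. Let $C$ be a monotone circuit with $N$ nodes, $I$ inputs and OR-depth at most $J-2$. In time polynomial in $N$ and $J$, one can construct an instance with one job type, $J$ servers and $I\le K\le NJ^2$ tasks, a number $U>2$, and prices $y$ with $|y|\le1+\delta$, such that:*

*(a) some plan $\pi$ has $|w(\pi)|\le(1+\delta)U\operatorname{opt}(C)$;*

*(b) every plan has price at least $U\operatorname{opt}(C)$.*

*Proof.* For each input $g$, create a *source task* of *level* $1$. All other tasks are triples $(g,j,l)$, where $g$ is a node of $C$ and $1\le l<j\le J$. Such a task has level $l$ and *critical set* $S(j,l)$.

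Start from the sink $(g_{\rm out},J,J-1)$, where $g_{\rm out}$ is the output of $C$. Generate parents by the following rules, identifying equal triples.

| Node $g$ | Parents of $(g,j,l)$ |
|---|---|
| input | the source task of $g$ |
| $g'\wedge g''$ | $(g',j,l)$ and $(g'',j,l)$ |
| $g'\vee g''$ | $(g',j,l-1)$ and $(g'',l,l-1)$ |

The bound on the OR-depth keeps all levels positive. The result is a DAG with $I\le K\le NJ^2$.

Put $\rho=2J^2K^2/\delta^2$, $u=\rho^J$ and $U=KJu/\delta$. Every computation has mean duration $u$, with two exceptions:

- A source task has mean duration $U$ on server $1$.
- If $g$ is an input, task $(g,j,l)$ has mean duration $\rho u$ on the servers of $S(j,l)\setminus\{1\}$.

Let $b_i=\rho^{-i}$, and give a task of level $l$ the output size $\rho^{J-l}$. Sending this output from server $i$ has mean duration $u\rho^{i-l}$. This is at most $u$ if $i\le l$, and at least $\rho u$ otherwise. Give the processor of server $1$ the price $1$, and every other resource the price $\delta/(2J)$.

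*Proof of (a).* Let $Z$ be a smallest accepted set. Compute each source task on servers $2,\dots,J$, and also on server $1$ if its input belongs to $Z$.

Compute each triple on every server outside its critical set. This needs no communication. Indeed, the critical set of a parent triple is contained in that of its child, and all critical sets contain server $1$.

If $g$ is true under $Z$, we also compute $(g,j,l)$ on one server of its critical set. Its output is then already on $j$, or can be sent there with mean duration at most $u$. We choose the server by induction.

- If $g$ is an input, use server $1$.
- If $g=g'\wedge g''$, use server $j$, to which both parent outputs can be brought.
- If $g=g'\vee g''$ and $g'$ is true, use server $j$. The output of the first parent can be brought there. The second parent is computed there, because $j\notin S(l,l-1)$.
- If $g=g'\vee g''$ and only $g''$ is true, use server $l$. The output of the second parent can be brought there. The first parent is computed there, because $l\notin S(j,l-1)$.

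The sink is computed, and hence so are all its ancestors. Exactly $|Z|$ operations have mean duration $U$. There are at most $KJ$ others, each of mean duration at most $u$. The total is at most $U(|Z|+\delta)$, which proves (a).

*Proof of (b).* An operation of mean duration at least $\rho u$ has price at least $\delta\rho u/(2J)=KU\ge U\operatorname{opt}(C)$. So consider a plan without such operations. The first server to send an output must have computed it. Therefore:

> If server $i$ holds the output of a task of level $l$, that task is computed on a server of $\{i\}\cup[l]$.

Let $Z$ be the set of inputs whose source tasks are computed on server $1$. We claim that if $(g,j,l)$ is computed on some $i\in S(j,l)$, then $g$ is true under $Z$. We use induction on $g$.

If $g$ is an input, then $i=1$. Its source task has level $1$, so it too is computed on server $1$.

If $g$ is an AND gate, both parents are computed within $\{i\}\cup[l]\subseteq S(j,l)$. Both operands are therefore true.

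If $g$ is an OR gate and $i=j$, the first parent is computed within $S(j,l-1)$. If instead $i\le l$, the second parent is computed within $[l]=S(l,l-1)$. In either case, an operand is true.

The sink has critical set $[J]$, so $C$ accepts $Z$. The price of the plan is at least $U|Z|\ge U\operatorname{opt}(C)$. ∎

### C. From Jobs to Schedulers

**Lemma 5.** *Let $\alpha\ge1$, and let $\omega_1,\omega_2$ be positive integers with $\omega_2\ge(1+8\delta)\alpha\omega_1$. Suppose that either $\operatorname{opt}(C)\le\omega_1$ or $\operatorname{opt}(C)\ge\omega_2$. For the instance of Lemma 4, an approximation of $\lambda^*$ within $\alpha$ decides which case holds. Moreover, an efficient scheduler with ratio $\alpha$ gives a randomized polynomial-time test that accepts with probability at least $\delta/4$ in the first case, and never in the second.*

*Proof.* Lemma 4 and Proposition 1 give
$$\frac1{(1+\delta)U\operatorname{opt}(C)}\le\lambda^*\le\frac{1+\delta}{U\operatorname{opt}(C)}.\tag{6}$$
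The first assertion follows because $1+8\delta>(1+\delta)^2$.

For the second, run the scheduler with $\eta=\delta$ and $\lambda=(1+5\delta)/(U\omega_2)$. Let the integer $P\ge1$ be its polynomial backlog bound. Simulate the first $\lceil44P/\delta^3\rceil(KJ+1)$ events, stopping if the scheduler exceeds its time bound. Accept if the successful operations of some departed job have total price below $U\omega_2$. By Lemma 4(b), this never happens in the second case.

Slots without events need not be simulated. The next event consists of finitely many independent trials with rational probabilities, conditioned on at least one success. It can be sampled in expected polynomial time, and imposing a polynomial cutoff loses at most $\delta/4$ in acceptance probability.

Now consider the first case. Since $(1+5\delta)(1+\delta)\le(1+8\delta)(1-\delta)$, inequality (6) gives $\lambda\le(1-\delta)\lambda^*/\alpha$. The backlog bound therefore applies. With $T=\lceil10P/(\delta^3\lambda)\rceil$, some $n\in[T,2T)$ has $E[Q^n]\le2P$.

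Let $A$ be the number of arrivals in the first $n$ slots. Call a run *good* if
$$|A-\lambda n|\le\delta\lambda n\qquad\text{and}\qquad Q^n\le\delta\lambda n.$$
By the inequalities of Chebyshev and Markov, a run is good with probability at least $1-\delta/10-\delta^2/5\ge1-\delta/2$. In a good run, at least $(1-2\delta)\lambda n$ jobs depart. Also $A\le44P/\delta^3$, and each job causes at most $KJ+1$ events, so the simulation covers these $n$ slots.

The credit argument of Proposition 1 shows that the operations that succeed in $n$ slots have expected total price at most $(1+\delta)n$. In a good run that is not accepted, their total price is at least
$$(1-2\delta)\lambda n\,U\omega_2=(1-2\delta)(1+5\delta)n.$$
Such runs have probability at most $\frac{1+\delta}{(1-2\delta)(1+5\delta)}\le1-\delta$. The test thus accepts with probability at least $\delta/2$ before the cutoff, and at least $\delta/4$ after it. ∎

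*Proof of Theorem 2.* For case 1, apply Theorem 3 with $\varepsilon/3$, and then Lemma 4 with $\delta=1/20$ and $J=\lfloor\log^2I\rfloor$. We have $J\le\log^2K$ and $K\le N\log^4N$. For large $N$, the gap $N^{1-2\varepsilon/3}$ exceeds $(1+8\delta)K^{1-\varepsilon}$, so Lemma 5 applies. Repeating its test would place 3-SAT in RP.

For the other cases, let $k=2^{J-2}$. The vertex covers of a $k$-uniform hypergraph are the sets accepted by a conjunction of $k$-ary disjunctions. This circuit has OR-depth $J-2$. For $k\ge3$ and every constant $\gamma<k-1$, it is NP-hard to distinguish a minimum cover of size at most a given $\omega$ from one of size at least $\gamma\omega$ [22]. For $k=2$, the same holds with $\gamma=1.36$ [23]. Choose such a $\gamma>\alpha$, choose $\delta$ with $(1+8\delta)\alpha\le\gamma$, and apply Lemmas 4 and 5. ∎

**Remark 2.** The construction has $B=\rho^{J-1}$. This is polynomial in $K$ for fixed $J$, and $K^{O(\log^2K)}$ in case 1. The bound $J^2B$ in Theorem 1 shows that case 1 requires strongly heterogeneous bandwidths.

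**Remark 3.** Under the Unique Games Conjecture, vertex cover in $k$-uniform hypergraphs is hard to approximate within every factor below $k$ [24]. A proof of the conjecture appears in the recent preprint [25]. With it, the threshold in cases 2 and 3 becomes $2^{J-2}$. Our theorems do not depend on that preprint.

## VII. Conclusion

We studied DAG scheduling with task duplication in dispersed computing networks. Unless NP = RP, the largest fraction of capacity that an efficient scheduler can guarantee is $K^{-1+o(1)}$ in terms of the number of tasks. For a fixed number $J$ of servers, it is $2^{-J}$ up to a factor $O(J)$. The whole interior of the capacity region is efficiently achievable with two servers, but not with three.

Several questions remain. We have not determined the exact ratio for fixed $J\ge3$, or the ratio when $J$ grows more slowly than $\log^2K$. We do not know whether a polynomial loss is unavoidable when $B$ is polynomial in $K$. Finally, our plans send only uncoded outputs, and the same questions can be asked for the region available with coded transmissions.

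## Appendix A: Proof of Lemma 3

Fix a job type and the prices, and define $a_{kj}$ and $e_{kj}$ as in Section V.

### A. The $J2^J$-Oracle

Order the servers by nondecreasing price per transmitted bit. Then $e_{k1}\le\dots\le e_{kJ}$ for every $k$. Put $e_{k0}=0$.

We use a variable $X_k(S)\ge0$ for each set $S$ of the form $S(j,l)$, where $j\in[J]$ and $0\le l\le J$. These sets include $[1],\dots,[J]$. We also use variables $d_{kl}\ge0$ for $0\le l<J$. Minimize
$$\sum_{k,j}a_{kj}X_k(\{j\})+\sum_k\sum_{l=0}^{J-1}(e_{k,l+1}-e_{kl})\,d_{kl}$$
subject to $X_k([J])=1$ and
$$X_k(\{j\})\le X_k(S(j,l))\le X_k(\{j\})+X_k([l])\qquad\text{for }l\ge1,\tag{7}$$
$$X_{k'}(S)\le X_k(S)+d_{kl}\qquad\text{for every edge }(k,k')\text{ and }S\supseteq[l].\tag{8}$$

This program is a relaxation. Given a plan, let $X_k(S)$ indicate that a server of $S$ computes $k$. Let $d_{kl}$ indicate that the output of $k$ is sent at least once and that no server of $[l]$ computes $k$. The constraints hold. For a transmitted output, the sum over $l$ telescopes to at most the price of its first transmission.

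To round an optimal solution, draw $\theta$ uniformly from $(0,2^{1-J}]$. Say that $k$ *passes* $S$ if $X_k(S)\ge2^{|S|-1}\theta$. Let $A_k$ be the set of servers $j$ such that $k$ passes $S(j,l)$ for all $0\le l\le J$.

**Claim.** *If $k$ passes $S(j,l')$ for all $l'\ge l$, then $A_k$ meets $S(j,l)$.*

We use induction on $l$. For $l=0$, this is the definition of $A_k$. For $l\ge1$, there are two cases.

**Case 1:** $k$ passes $[l']$ for all $l'\ge l$. Then it passes $S(l,l')$ for all $l'\ge l-1$. By induction, $A_k$ meets $S(l,l-1)=[l]$.

**Case 2:** $k$ fails $[l']$ for some $l'\ge l$. Since it passes $S(j,l')$, we have $j>l'$. By (7),
$$X_k(S(j,l-1))\ge X_k(\{j\})>2^{l'}\theta-2^{l'-1}\theta\ge2^{l-1}\theta.$$
Thus $k$ also passes $S(j,l-1)$. By induction, $A_k$ meets this subset of $S(j,l)$. The claim is proved.

Every task passes $[J]$, so the claim with $l=J$ shows that $A_k\ne\emptyset$. Compute $k$ on all servers of $A_k$. Send its output from $\min A_k$ to each server outside $A_k$ that computes a child of $k$. In topological order, these operations form a plan. Server $j$ computes $k$ with probability at most $2^{J-1}X_k(\{j\})$.

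Suppose that $j$ receives the output of $k$ and that $\min A_k>l$. Then $A_k$ misses $S(j,l)$. By the claim, $k$ fails some $S=S(j,l')$ with $l'\ge l$. A child of $k$ that is computed on $j$ passes this set. By (8),
$$X_k(S)<2^{|S|-1}\theta\le X_k(S)+d_{kl}.$$
For a given $S$, this has probability at most $2^{J-|S|}d_{kl}$. For fixed $j$, distinct sets $S(j,l')$ have distinct sizes. Hence
$$\Pr[\,j\text{ receives }k\text{ and }\min A_k>l\,]\le2^Jd_{kl}.$$
Multiply by $e_{k,l+1}-e_{kl}$ and sum over $l$, $j$ and $k$. Together with the bound on computation, this shows that the expected price is at most $J2^J$ times the value of the program.

The plan changes at only $O(KJ^2)$ values of $\theta$. We can therefore examine all its outcomes and return the cheapest.

### B. The $J^2B$-Oracle

Let $\bar y$ be the largest link price. Give every transmission of the output of $k$ the *modified price* $\hat e_k=\bar yc_k/\min_jb_j$, and leave the prices of computations unchanged. Then
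$$e_{kj}\le\hat e_k\le B\bar y\,c_k/b_j\qquad\text{for all }j.$$
Under any solution of (1), the total modified price per slot is at most the sum of the processor prices plus $JB\bar y$. This is at most $JB|y|$. To obtain (2), it thus suffices to approximate the minimum modified price within a factor $J$.

Minimize $\sum_{k,j}(a_{kj}x_{kj}+\hat e_kz_{kj})$ over $x,z\ge0$, subject to $\sum_jx_{kj}\ge1$ and to $x_{k'j}\le x_{kj}+z_{kj}$ for every edge $(k,k')$. Any plan gives a feasible point, with $x$ indicating computations and $z$ indicating receptions.

Draw $\theta$ uniformly from $(0,1/J]$, and compute $k$ on $j$ whenever $x_{kj}\ge\theta$. Every task is computed somewhere, and server $j$ computes $k$ with probability at most $Jx_{kj}$. It needs to receive the output of $k$ only if $x_{kj}<\theta\le x_{kj}+z_{kj}$, which has probability at most $Jz_{kj}$. The cheapest of the $O(KJ)$ outcomes is the required plan.

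### C. Two Servers

Let $\xi_k$ and $\xi'_k$ indicate that server $1$ computes and holds $k$, respectively. Let $\zeta_k$ and $\zeta'_k$ indicate that server $2$ does *not* compute and does *not* hold $k$. Every plan satisfies
$$\zeta'_k\le\zeta_k\le\xi_k\le\xi'_k,$$
as well as $\xi_{k'}\le\xi'_k$ and $\zeta'_k\le\zeta_{k'}$ for every edge $(k,k')$. Conversely, every binary solution gives a plan when executed in topological order. Its price is
$$\sum_k\big[a_{k1}\xi_k+a_{k2}(1-\zeta_k)+e_{k2}(\xi'_k-\xi_k)+e_{k1}(\zeta_k-\zeta'_k)\big].$$
This is again a minimum closure problem, so a minimum cut gives a cheapest plan [19]. ∎
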